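\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,times}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{noitemsep, topsep=2pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\orb}{\mathrm{Orb}}
\newcommand{\group}{\mathcal{G}}

\title{Slicing Orbits: A Simple Proof that Orbit-Jump MCMC Mixes Rapidly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted samplers aim to converge at a speed set by the symmetry of a model rather
than by the size of its state space. Holtzen, Millstein and Van den Broeck gave
such a guarantee for orbit-jump MCMC: with $N$ orbits, the total variation
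distance after $t$ steps is at most $(1-1/N)^t$. The usual proofs combine
detailed balance with a coupling or with a minorization of the transition
matrix. We derive the bound from a single observation: each transition is a
Gibbs update on a random set of states, and with probability at least $1/N$ that
set is the whole space. Stationarity and the rate follow together, from every
initial state, including states that violate hard constraints.
\end{abstract}

\section{INTRODUCTION}

A symmetry group divides the states of a probability model into \emph{orbits},
on each of which the probability is constant. \emph{Lifted} sampling algorithms
exploit this structure \citep{Niepert2012}. \citet{Holtzen2019} introduced
\emph{orbit-jump MCMC}, which proposes a uniform state from a uniformly chosen
orbit. Their main guarantee, Theorem~5.2 of that paper, says that
$N\log(1/\varepsilon)$ steps bring the chain within $\varepsilon$ of its target,
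where $N$ is the number of orbits.

The original proof passes to a chain on orbits, couples two copies of it, and
transfers the result back to states. A shorter route is classical, because
orbit-jump MCMC is an \emph{independence sampler}. One computes the transition
matrix, checks detailed balance, bounds every row below by a multiple of the
target, and iterates that bound \citep{Tierney1994,Liu1996,Mengersen1996}. This
is the simplest earlier proof we know of, and it is our point of comparison.

This paper gives a proof that never computes the transition matrix and uses
neither detailed balance nor a second chain. We draw each orbit as a rectangle
of area one and view a transition as a dart thrown at the drawing. Once the
height of the dart is known, the transition is an ordinary Gibbs update. First,
we show the whole argument on a four-state example. Then, after fixing notation,
we give the general proof, which cites no outside result.

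The bound itself is not new, and the conditional distribution that we use also
appears in recent work of \citet{Shin2026} on rejection sampling. Our
contribution is the short path from there to the theorem.
Section~\ref{sec:related} gives detailed credit.

\section{MOTIVATION}
\label{sec:motivation}

Consider the smallest soft pigeonhole problem, with two pigeons and one hole. A
state is a pair of bits that records which pigeons are in the hole. Suppose that
the crowded state $11$ is half as likely as each of the others, so that
\[
  \pi(00)=\pi(01)=\pi(10)=\tfrac27, \qquad \pi(11)=\tfrac17 .
\]
Exchanging the pigeons is a symmetry, with three orbits: $\{00\}$, $\{01,10\}$
and $\{11\}$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,y=0.55cm]
  \fill[gray!25] (0,0) rectangle (7,1);
  \draw[thick] (0,0) rectangle (1,7);
  \draw[thick] (1,0) rectangle (3,3.5);
  \draw[thick] (3,0) rectangle (7,1.75);
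  \draw[dotted,thick] (5,0) -- (5,1.75);
  \draw[dashed] (3,2.5) -- (7.3,2.5) node[right] {height $v$};
  \draw[red,very thick] (0,2.5) -- (3,2.5);
  \fill[red] (2.2,2.5) circle (2.5pt);
  \node[below] at (0.5,0) {$11$};
  \node[below] at (2,0) {$00$};
  \node[below] at (4,0) {$01$};
  \node[below] at (6,0) {$10$};
  \node[left] at (0,1) {\small $1$};
  \node[left] at (0,1.75) {\small $7/4$};
  \node[left] at (0,3.5) {\small $7/2$};
  \node[left] at (0,7) {\small $7$};
\end{tikzpicture}
\caption{Three orbits of area one on a base of length one (the axes have
different scales). A dart at height $v$ resamples the states whose columns meet
the red slice. A dart in the gray strip resamples every state.}
\label{fig:darts}
\end{figure}

Figure~\ref{fig:darts} gives each state $y$ a column of width $\pi(y)$, with the
heights chosen so that every orbit has area one. Throw a dart uniformly at this
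region. It hits a uniform orbit and a uniform column of that orbit, so it
produces the orbit-jump proposal. Accept the proposal if the column of the
\emph{current} state reaches the height of the dart. As we check below, this is
the Metropolis rule.

Now fix the height of the dart. The dart is uniform along a horizontal slice,
and the states that accept it are exactly those whose columns meet that slice.
In the figure, the states $11$ and $00$ are redrawn in proportion to their
widths, while $01$ and $10$ stay where they are. Such a move cannot disturb
$\pi$. The gray strip runs across every column, so a dart that lands there
delivers an exact sample from $\pi$. The strip has area $1$ out of $3$. After
$t$ darts the chain is therefore exactly distributed as $\pi$, except on an
event of probability $(2/3)^t$.

\section{BACKGROUND}

This section defines the chain and the one elementary move that the proof
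uses.\footnote{Appendix~\ref{app:notation} collects the symbols.}

\subsection{ORBIT-JUMP MCMC}

Let a group $\group$ act on a finite set $\Omega$ with $N=|\Omega/\group|$
orbits, and write $\orb(y)$ for the orbit of $y$. Let $\pi$ be a
\emph{$\group$-invariant} distribution, meaning one that is constant on each
orbit. We allow $\pi$ to vanish on some orbits. Define the \emph{proposal} $q$
and the \emph{height} $h$ by
\begin{equation}
  q(y)=\frac{1}{N\,|\orb(y)|}, \qquad
  h(y)=\frac{1}{\pi(y)\,|\orb(y)|}\in[1,\infty].
  \label{eq:height}
\end{equation}
We have $h\ge1$ because $\pi(y)\,|\orb(y)|$ is the probability of the orbit of
$y$. This is our only use of invariance.

\begin{definition}[\citealp{Holtzen2019}]
From a state $x$, one step of \emph{orbit-jump MCMC} draws $y\sim q$ and moves to
$y$ with probability
\begin{equation}
  \min\left(1,\frac{\pi(y)\,|\orb(y)|}{\pi(x)\,|\orb(x)|}\right)
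  =\min\left(1,\frac{h(x)}{h(y)}\right).
  \label{eq:accept}
\end{equation}
Otherwise it stays at $x$. We write $P^t_x$ for the distribution after $t$
steps.\footnote{If $\pi(x)=0<\pi(y)$ the move is accepted. If
$\pi(x)=\pi(y)=0$ we also accept, but the proof works for any convention in this
case.}
\end{definition}

As in the original theorem, proposals are exact samples from $q$. We measure
convergence by the \emph{total variation distance}
\[
  d_{TV}(\mu,\pi)=\tfrac12\sum_y|\mu(y)-\pi(y)|
  =\sum_y\max\big(0,\pi(y)-\mu(y)\big).
\]

\subsection{GIBBS UPDATES}

\begin{definition}
Let $S\subseteq\Omega$ with $\pi(S)>0$. The \emph{Gibbs update on $S$} replaces a
state in $S$ by a fresh sample from $\pi(\cdot\mid S)$, and leaves a state
outside $S$ unchanged.
\end{definition}

Every Gibbs update sends $\pi$ to $\pi$, since it only redistributes the mass
inside $S$ in proportion to $\pi$. The Gibbs update on $\Omega$ sends every
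distribution to $\pi$.

\section{THE MIXING BOUND}

In this section we prove the theorem of \citet{Holtzen2019}. We then compare the
proof with the classical one and show that the bound cannot be improved.

\subsection{PROOF BY SLICING}

\begin{theorem}
\label{thm:main}
Let $\pi$ be a $\group$-invariant distribution on $\Omega$, and let
$N=|\Omega/\group|$. For every $x\in\Omega$ and every integer $t\ge0$, orbit-jump
MCMC satisfies
\[
  d_{TV}(P^t_x,\pi)\le\left(\frac{N-1}{N}\right)^t .
\]
In particular, for every $\varepsilon>0$ the distance is at most $\varepsilon$
once $t\ge N\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Draw $Y\sim q$ and an independent uniform $U\in(0,1)$, and call $(Y,V)$ a
\emph{dart} of height $V=U\,h(Y)$. By \eqref{eq:accept}, we may run a step by
moving from $x$ to $Y$ exactly when $V\le h(x)$. So the states that accept a dart
of height $v$ form the \emph{slice} $S_v=\{z: h(z)\ge v\}$.

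For $0<v<\infty$, the density of the dart at $(y,v)$ is
\begin{equation}
  \frac{q(y)}{h(y)}=\frac{\pi(y)}{N}\quad\text{if } y\in S_v,
  \qquad\text{and $0$ otherwise}.
  \label{eq:density}
\end{equation}
Hence, given $V=v$, the proposal has distribution $\pi(\cdot\mid S_v)$, and
\emph{the step is the Gibbs update on $S_v$}. A dart of infinite height moves
only states of probability zero. So a step of any given height sends $\pi$ to
$\pi$. For $v\le1$ we have $S_v=\Omega$, so such a step sends every distribution
to $\pi$, and \eqref{eq:density} gives $\Pr(V\le1)=1/N$.

Now condition on the heights of the first $t$ darts, which leaves the darts
independent. If some height is at most $1$, then the state has distribution $\pi$
after that step, and so after all later steps. This event has probability
$1-(1-1/N)^t$. Thus $P^t_x(y)\ge\big(1-(1-1/N)^t\big)\,\pi(y)$ for all $y$, and
\[
  d_{TV}(P^t_x,\pi)\le(1-1/N)^t\le e^{-t/N}. \qedhere
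\]
\end{proof}

Stationarity of $\pi$ was not assumed: it follows by averaging over the height of
one dart. The proof also gives a pointwise lower bound on $P^t_x$, which is
stronger than the stated bound on total variation.

\subsection{COMPARISON WITH THE CLASSICAL PROOF}

In our notation, the classical argument (see, for example, the proof of
Theorem~2 in \citealp{Wang2022}) consists of four steps:
\begin{enumerate}
\item Compute $P(x,y)=\pi(y)\min\big(h(x),h(y)\big)/N$ for $y\ne x$.
\item Check detailed balance, and sum it to obtain $\pi P=\pi$.
\item Deduce the minorization $P(x,y)\ge\pi(y)/N$, including on the diagonal.
\item Split $P$ into $\pi/N$ and a residual kernel, and iterate the splitting by
  a coupling or a contraction estimate.
\end{enumerate}
That argument is already short, and what we save is the number of separate things
to verify. Equation~\eqref{eq:density} is our only computation. It takes the
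place of the first three steps, because stationarity and exact resampling are two
cases of the same Gibbs update. The fourth step reduces to asking whether one of
$t$ darts hit the bottom strip. No residual kernel is needed, since the darts
that miss the strip visibly preserve $\pi$.

\subsection{SHARPNESS}

The bottom strip can be raised until it meets the top of the shortest column.
This recovers the exact rate for independence samplers
\citep{Liu1996,Wang2022}.

\begin{proposition}
\label{prop:sharp}
Let $h_*=\min_y h(y)$ and $\rho=1-h_*/N$. Then $d_{TV}(P^t_x,\pi)\le\rho^t$ for
every $x$. If $h(x)=h_*$, then $d_{TV}(P^t_x,\pi)=\rho^t\,(1-\pi(x))$.
\end{proposition}

Appendix~\ref{app:sharp} contains the proof. When $\pi$ is uniform on one orbit
of size $k$, the distance from a state of that orbit is $(1-1/k)(1-1/N)^t$. Since
$k$ can be arbitrarily large, no smaller function of $N$ and $t$ can replace the
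bound in Theorem~\ref{thm:main}.

\section{RELATED WORK}
\label{sec:related}

\textbf{Lifted sampling}\quad
The chain and the theorem are due to \citet{Holtzen2019}, who approximate $q$ in
practice with the Burnside process \citep{Jerrum1993}. Their proof treats $P^t_x$
as uniform within each orbit, which fails because rejections leave extra mass at
$x$ (Appendix~\ref{app:lumping}). The gap can be closed by running their coupling
on states instead of orbits. Our proof does not pass to the chain on orbits.

\medskip\noindent\textbf{Independence samplers}\quad
The bound $(1-1/w^*)^t$, where $w^*=\max\pi/q$, goes back to \citet{Tierney1994},
\citet{Liu1996} and \citet{Mengersen1996}. Here $w^*=N/h_*\le N$. Our event
$\{V\le1\}$ is the acceptance event of a rejection sampler, and it is the
familiar regeneration event behind that bound \citep{Liu1996,Murray2004}. The
nested slices are implicit in the eigenvectors found by \citet{Liu1996} and in
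the $t$-step formula of \citet{Smith1996}.

\medskip\noindent\textbf{Darts, slices and races}\quad
Throwing uniform points under a graph is the idea behind rejection sampling
\citep{vonNeumann1951} and slice sampling \citep{Neal2003}. The last paragraph of
our proof is a strong stationary time argument in the sense of
\citet{Aldous1986}. The closest work is by \citet{Shin2026}. They give each of
several proposals a score, equal to $N/V$ in our notation, and select the best
one. Their Proposition~1 shows that, given its score, the winner follows the
target restricted to a slice. With one proposal, this is the conditional
distribution that we read from \eqref{eq:density}. They deduce the bound
$(1-1/w^*)^n$ for the winner among $n$ proposals, and show separately that the
winner has the same distribution as an independence sampler started from $q$.
\citet{Kurennoy2026} also use a priority representation of that sampler. We claim
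no priority for these representations. Our proof stays with a single transition
and uses the fact that the slice is also the set of states that accept. This
removes the comparison with a race and handles any initial state.

\section{CONCLUSION \& FUTURE WORK}

Orbit-jump MCMC is a sequence of Gibbs updates on random slices, and its mixing
bound is the probability that $t$ darts all miss a strip of area $1$ in a region
of area $N$. Like the original theorem, our analysis assumes exact proposals. A
truncated Burnside process makes the proposal depend on the current state, and it
would be interesting to find an equally direct picture for that chain.

\appendix

\section{Notation}
\label{app:notation}
\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$N$ & Number of orbits of $\group$ on $\Omega$\\
$\pi$, $q$ & Target and proposal distributions\\
$h(y)$ & Reciprocal of the probability of the orbit of $y$\\
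$(Y,V)$ & A dart: the proposed state and its height\\
$S_v$ & The slice of states with $h\ge v$\\
$P^t_x$ & Distribution after $t$ steps from $x$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

For $v\le h_*$ we have $S_v=\Omega$, and \eqref{eq:density} gives
$\Pr(V\le h_*)=h_*/N$. The proof of Theorem~\ref{thm:main}, with $h_*$ in place
of $1$, then gives the upper bound. Suppose that $h(x)=h_*$. If all $t$ darts are
higher than $h_*$, which has probability $\rho^t$, then the chain never leaves
$x$. Given the opposite event, its final state has distribution $\pi$. Hence
$P^t_x=\rho^t\delta_x+(1-\rho^t)\pi$, where $\delta_x$ is the point mass at $x$.
Its distance from $\pi$ is $\rho^t(1-\pi(x))$. \qed

\subsection{The Distribution Need Not Be Uniform Within Orbits}
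\label{app:lumping}

Appendix~B.4 of \citet{Holtzen2019} equates the total variation distance on
states with the distance on orbits. In the example of
Section~\ref{sec:motivation}, one step from $01$ reaches $00$, $01$, $10$ and
$11$ with probabilities $\frac16$, $\frac7{12}$, $\frac16$ and $\frac1{12}$. The
states $01$ and $10$ share an orbit but receive different probabilities. The
distance from $\pi$ is $\frac7{12}-\frac27=\frac{25}{84}$ on states, and only
$\frac34-\frac47=\frac{15}{84}$ on orbits.

\end{document}
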